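\documentclass{elsart}
\usepackage{amsfonts,amssymb,amsmath}

\def\1{\mathbf{1}} \def\e{\mathbf{e}} \def\f{\mathbf{f}} \def\g{\mathbf{g}}
\def\rr{\mathbf{r}} \def\uu{\mathbf{u}} \def\vv{\mathbf{v}}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\CC{\mathbf{C}} \def\DD{\mathbf{D}}
\def\EE{\mathbf{E}} \def\HH{\mathbf{H}} \def\I{\mathbf{I}} \def\K{\mathbf{K}}
\def\LL{\mathbf{L}} \def\M{\mathbf{M}} \def\N{\mathbf{N}} \def\PP{\mathbf{P}}
\def\Q{\mathbf{Q}} \def\U{\mathbf{U}} \def\V{\mathbf{V}} \def\W{\mathbf{W}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}}
\def\Sig{\mathbf{\Sigma}} \def\PI{\mathbf{\Pi}}
\def\cP{\mathcal{P}} \def\eps{\varepsilon}
\def\tr{\mathtt{tr}\,} \def\Vol{\mathtt{Vol}} \def\md{\mathtt{md}}

\begin{document}
\begin{frontmatter}
\title{Reweighted SVD and nearly optimal regular structure of contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

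\begin{abstract}
Bolla bounded the constant of volume-regularity of the row--column cluster
pairs, obtained from the SVD of a contingency table, in terms of the
$k$-variances and the $(k+1)$th singular value. This bound can be far above
the best attainable value. Our main theorem replaces it by the optimum itself.
After a reweighting of the margins, the SVD yields in polynomial time a single
biclustering whose volume-regularity constant and multiway discrepancy are both
within a constant factor of their minima over all biclusterings with $k$
clusters of volume at least $\kappa$. The factor depends only on $k$ and
$\kappa$, and for the multiway discrepancy it is
${\cal O}(k^2\ln (e/\kappa ))$. Nothing is assumed about the margins, the
density, or the spectrum. We also show that Bolla's estimate holds without her
balancing conditions and without the factor $\sqrt{2k}$, and that $t$
additional clusters reduce this factor to $\sqrt{2/(t+2)}$.
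\end{abstract}

\begin{keyword}
Contingency table \sep Volume-regular pairs \sep Multiway discrepancy
\sep Biclustering \sep Grothendieck's inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}

A large table of counts, such as purchases of products in stores or occurrences
of words in documents, is often summarized by grouping its rows and its columns
and recording one density for each pair of groups. The summary is reliable if
these densities, together with the margins, predict the total of every subtable
of a pair. The largest normalized error of the prediction is the discrepancy of
the biclustering. Given the number $k$ of clusters, one would like to make it
as small as the table permits.

Correspondence analysis offers a candidate: represent the rows and columns by
the $k$ leading singular vector pairs of the normalized table, and minimize the
weighted $k$-variances $S_{row}^2$ and $S_{col}^2$ of the representatives.
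Bolla~\cite{Bolla14} proved that the resulting pairs are
${\cal O}(\sqrt{2k}(S_{row}+S_{col})+s_{k+1})$-volume regular, where $s_{k+1}$
is the first singular value not used, provided that the margins are nearly
uniform and the clusters have comparable sizes. Estimates of the same form
appear in later work~\cite{BollaQ,BWYSA} for the stronger multiway discrepancy,
and a converse with a logarithmic loss is proved in~\cite{Bolla16}.

These results do not say that the spectral clusters are nearly the best ones,
and in general they are not. Even under the above hypotheses, the bound may
stay of order 1 while the optimum tends to 0, and the clusters themselves may
miss the optimum by an unbounded factor. We show that a different normalization
of the table repairs this. We increase the weights of those rows and columns on
which the leading singular vectors concentrate, and cluster the new
representatives greedily. For fixed $k$ and a fixed lower bound $\kappa$ on the
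cluster volumes, the outcome is optimal up to a constant factor on every table,
for both notions of discrepancy at once (Theorem~\ref{main}). In the setting
of~\cite{Bolla14}, therefore, no estimate for any balanced biclustering can
have a smaller order.

Nearly optimal partitions in the sense of Szemer\'edi were found by Fischer,
Matsliah, and Shapira~\cite{FMS} and by Fox, Lov\'asz, and Zhao~\cite{FLZ}.
Their approximation factors are much better than ours, but they concern dense
graphs and treat the regularity parameter as a constant. Here the table is
arbitrary, and its discrepancy may tend to zero at any rate. Alon et
al.~\cite{ACHKRS} construct volume-regular partitions under a boundedness
condition, with a number of parts dictated by the accuracy. We know of no
earlier constant-factor guarantee for either discrepancy with a prescribed
number of clusters.

Section~\ref{svd} fixes the notation and sharpens the estimate for the ordinary
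spectral clusters. The reweighting is constructed in Section~\ref{weights}, and
the main theorem is proved in Section~\ref{reg}. Section~\ref{disc} compares
the two methods on examples and treats directed and undirected graphs.

\section{SVD and discrepancies of contingency tables}\label{svd}

Let $\CC=(c_{ij})$ be a nonnegative $n\times m$ matrix with total sum 1,
positive row sums $d_i$, and positive column sums $d'_j$. The corresponding
diagonal matrices are $\DD_{row}$ and $\DD_{col}$. The volume $\Vol$ of a set
of rows, or of columns, is the sum of their margins. For an $n\times m$ matrix
$\A$ we write $\A(X,Y)=\sum_{i\in X}\sum_{j\in Y}a_{ij}$. The spectral and
Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

A \textit{$k$-biclustering} $\cP$ partitions the rows into at most $k$ clusters
$R_a$, and the columns into at most $k$ clusters $C_b$. It is
\textit{$\kappa$-balanced} if every cluster has volume at least $\kappa$. Its
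\textit{averaging matrices} $\PP$ and $\Q$ have entries
$$
 P_{ii'}=\frac{d_i}{\Vol(R_a)}\quad(i,i'\in R_a),\qquad
 Q_{j'j}=\frac{d'_j}{\Vol(C_b)}\quad(j,j'\in C_b),
$$
and zeros elsewhere. The matrix $\B=\PP\CC\Q$ has rank at most $k$ and the same
margins as $\CC$. On $R_a\times C_b$ its entries are $\rho(R_a,C_b)d_id'_j$,
where $\rho(R_a,C_b)=\CC(R_a,C_b)/(\Vol(R_a)\Vol(C_b))$. We call $\EE=\CC-\B$
the \textit{error matrix} of $\cP$.

\begin{defn}
The volume-regularity constant~\cite{Bolla14} and the multiway
discrepancy~\cite{Bolla16} of $\cP$ are
$$
 \gamma(\cP)=\max\frac{|\EE(X,Y)|}{\sqrt{\Vol(R_a)\Vol(C_b)}},\qquad
 \md(\cP)=\max\frac{|\EE(X,Y)|}{\sqrt{\Vol(X)\Vol(Y)}},
$$
where the maxima run over all $a,b$ and all nonempty $X\subset R_a$,
$Y\subset C_b$.
\end{defn}

Clearly, $\gamma(\cP)\le\md(\cP)$. Write the SVD of the correspondence matrix as
$$
 \M=\DD_{row}^{-1/2}\CC\DD_{col}^{-1/2}=\sum_{l=1}^r s_l\vv_l\uu_l^T,
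 \qquad 1=s_1\ge\dots\ge s_r>0=s_{r+1},
$$
with $\vv_1=\DD_{row}^{1/2}\1$ and $\uu_1=\DD_{col}^{1/2}\1$. For $k\le r$ put
$\V_k=(\vv_1,\dots,\vv_k)$, and let $\rr_i^T$ be the rows of
$\DD_{row}^{-1/2}\V_k$. Their weighted $k$-variance is
$$
 S_{row}^2=\min_{(R_1,\dots,R_k)}\sum_a\sum_{i\in R_a}d_i\|\rr_i-\bar\rr_a\|^2,
$$
where $\bar\rr_a$ is the weighted mean over $R_a$. The matrix $\U_k$ and the
number $S_{col}^2$ are defined in the same way for the columns. Minimizing
partitions form the \textit{spectral biclustering} $\cP_{sp}$.

The main theorem of~\cite{Bolla14} assumes that $\CC$ is non-decomposable, that
$d_i=\Theta(1/n)$ and $d'_j=\Theta(1/m)$, that each cluster of $\cP_{sp}$
contains a fixed positive fraction of the rows or columns, and that
$s_k>\eps\ge s_{k+1}$. Its conclusion is
\begin{equation}\label{old}
 \gamma(\cP_{sp})={\cal O}\bigl(\sqrt{2k}\,(S_{row}+S_{col})+\eps\bigr).
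\end{equation}
(The statement in the preprint shows a product of $S_{row}$ and $S_{col}$; its
proof and the later accounts have the sum.) We first remove the hypotheses and
the growth in $k$.

\begin{thm}\label{explicit}
Let $\CC$ be any contingency table and let $k\le r$.

(i) The error matrix $\EE$ of $\cP_{sp}$ satisfies
$$
 \md(\cP_{sp})\le\|\DD_{row}^{-1/2}\EE\DD_{col}^{-1/2}\|
 \le\sqrt{s_{k+1}^2+s_2^2(S_{row}+S_{col})^2}.
$$

(ii) For every integer $t\ge0$ there is a $(k+t)$-biclustering $\cP$ refining
$\cP_{sp}$ with
$$
 \md(\cP)\le 2s_{k+1}+\sqrt{\frac{2}{t+2}}\;s_2\,(S_{row}+S_{col}).
$$
\end{thm}

\begin{pf}
For any biclustering, $\tilde\PP=\DD_{row}^{-1/2}\PP\DD_{row}^{1/2}$ and
$\tilde\Q=\DD_{col}^{1/2}\Q\DD_{col}^{-1/2}$ are orthogonal projections fixing
$\vv_1$ and $\uu_1$, and
$\DD_{row}^{-1/2}\EE\DD_{col}^{-1/2}=\M-\tilde\PP\M\tilde\Q$. If $\x$ and $\y$
are the unit vectors in the directions $\DD_{row}^{1/2}\1_X$ and
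$\DD_{col}^{1/2}\1_Y$, then
\begin{equation}\label{form}
 \frac{\EE(X,Y)}{\sqrt{\Vol(X)\Vol(Y)}}=\x^T(\M-\tilde\PP\M\tilde\Q)\y .
\end{equation}
For $i\in R_a$, row $i$ of $(\I-\tilde\PP)\V_k$ is
$\sqrt{d_i}(\rr_i-\bar\rr_a)^T$. Write $\M=\M_k+\N$, where $\M_k$ consists of
the first $k$ terms of the SVD.

(i) The first inequality follows from~(\ref{form}). For $\cP_{sp}$ we have
$\|(\I-\tilde\PP)\V_k\|_F=S_{row}$ and $\|(\I-\tilde\Q)\U_k\|_F=S_{col}$. Since
$$
 \M\M^T\preceq s_{k+1}^2\I+(s_2^2-s_{k+1}^2)\V_k\V_k^T+(1-s_2^2)\vv_1\vv_1^T,
$$
we get $\|(\I-\tilde\PP)\M\|^2\le s_{k+1}^2+(s_2^2-s_{k+1}^2)S_{row}^2$. Next,
$$
 \|\tilde\PP(\I-\V_k\V_k^T)\|_F^2\le k-\|\tilde\PP\V_k\|_F^2=S_{row}^2 ,
$$
so $\|\tilde\PP\N\|\le s_{k+1}S_{row}$. Also
$\|\M_k(\I-\tilde\Q)\|\le s_2S_{col}$. The two terms of
$\M-\tilde\PP\M\tilde\Q=(\I-\tilde\PP)\M+\tilde\PP\M(\I-\tilde\Q)$ have
orthogonal ranges. Hence the squared norm of their sum is at most
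$$
\aligned
 &s_{k+1}^2+(s_2^2-s_{k+1}^2)S_{row}^2+(s_2S_{col}+s_{k+1}S_{row})^2\\
 &\qquad\le s_{k+1}^2+s_2^2(S_{row}+S_{col})^2 .
\endaligned
$$

(ii) Give row $i$ of the spectral cluster $R_a$ the cost
$d_i\|\rr_i-\bar\rr_a\|^2$, and put $\theta=2S_{row}^2/(t+2)$. Starting from
singletons, merge two parts of the same cluster as long as their joint cost is
at most $\theta$. A cluster that ends with $u\ge2$ parts has cost greater than
$u\theta/2$, as we see by summing over the pairs of its parts. Such clusters
therefore have at most $t+1$ parts altogether, and the total number of parts is
at most $k+t$. Each part is a singleton or has cost at most $\theta$. In both
cases its weighted sum of squared distances from its own mean is at most
$\theta$. Do the same with the columns.

For the refined biclustering, the right side of~(\ref{form}) equals
$$
 \x^T(\N-\tilde\PP\N\tilde\Q)\y+\x^T(\I-\tilde\PP)\M_k\y
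 +\x^T\tilde\PP\M_k(\I-\tilde\Q)\y .
$$
The first term is at most $2s_{k+1}$ in absolute value. If $X$ lies in one
part, the second is at most $s_2\|\x^T(\I-\tilde\PP)\V_k\|\le s_2\sqrt\theta$,
because only the rows of that part contribute. The third term is bounded in the
same way.
\end{pf}

For $k=1$, part (i) is the mixing lemma of Butler~\cite{Butler}. Since
$S_{row}^2,S_{col}^2\le k$, part (ii) shows that the condition
$s_{k+1}\le\eps$ alone gives discrepancy at most $3\eps$ with
$k+\lceil 8k/\eps^2\rceil$ clusters.

The order of the coefficient in (ii) cannot be lowered in general. Take the
edge--vertex incidence table of a connected, non-bipartite, $D$-regular simple
graph on $k$ vertices, where $D\ge4$. It has $n=kD/2$ rows and rank $k$, and
$S_{col}=0$. For $t=n-k-1$ the bound in (ii) is at most $2\sqrt{k/n}$. But any
$(k+t)$-biclustering puts two different edges $i,i'$ into one cluster. For a
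vertex $j$ of $i$ not on $i'$ we have $E_{ij}-E_{i'j}=1/(2n)$, and so
$\md\ge\frac14\sqrt{k/n}$.

\section{Normalized cut norms and reweighted correspondence matrices}
\label{weights}

All the estimates so far contain $s_{k+1}$, which can be much larger than the
discrepancy. Extending~\cite{Bilu,BN,Butler}, Bolla~\cite{Bolla16} proved
$s_{k+1}\le9\alpha(k+2-9k\ln\alpha)$, where $0<\alpha<1$ is the least multiway
discrepancy with $k$ clusters. The logarithm is needed, and for $\gamma$ there
is no such inequality (see Section~\ref{disc}). We therefore change the
normalization. From now on, $k\le\max\{n,m\}$ and $0<\kappa\le1$ are given, and
$$
 \Lambda=\ln(e/\kappa).
$$
The following norms allow us to treat the two discrepancies together.

\begin{defn}
For $0\le\tau\le1$ and an $n\times m$ matrix $\A$, let
$$
 \|\A\|_{(\tau)}=\max_{X,Y}
 \frac{|\A(X,Y)|}{\sqrt{(\Vol(X)+\tau)(\Vol(Y)+\tau)}},
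$$
where $X$ and $Y$ run over all nonempty sets of rows and of columns.
\end{defn}

These norms are non-increasing in $\tau$. For a nonnegative vector $\f$ indexed
by the rows, or by the columns, put
$J_\tau(\f)=\int_0^{\max_i f_i}(\Vol\{i:f_i>t\}+\tau)^{1/2}\,dt$. Writing
nonnegative vectors as integrals of the indicators of their level sets, we get
\begin{equation}\label{layers}
 |\f^T\A\g|\le\|\A\|_{(\tau)}J_\tau(\f)J_\tau(\g).
\end{equation}

\begin{lem}\label{norms}
Let $\cP$ be a $k$-biclustering with matrices $\PP,\Q,\EE$.

(i) We have $\md(\cP)\le\|\EE\|_{(0)}\le\min\{1,k\,\md(\cP)\}$ and
$\|\EE\|_{(\kappa)}\le k\gamma(\cP)/\kappa$. If $\cP$ is $\kappa/2$-balanced,
then $\gamma(\cP)\le3\|\EE\|_{(\kappa)}$.

(ii) For all $\A$ and $\tau$, both $\|\PP\A\|_{(\tau)}$ and
$\|\A\Q\|_{(\tau)}$ are at most $\|\A\|_{(\tau)}$.
\end{lem}

\begin{pf}
(i) Both $\CC(X,Y)$ and $\B(X,Y)$ lie between 0 and $\min\{\Vol(X),\Vol(Y)\}$,
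so $\|\EE\|_{(0)}\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
 \sum_a\sqrt{\Vol(X\cap R_a)}\le\sqrt{k\Vol(X)} ,
\end{equation}
and the same holds for the columns. Splitting $X\times Y$ along the clusters,
we obtain $|\EE(X,Y)|\le k\,\md(\cP)\sqrt{\Vol(X)\Vol(Y)}$ and
$|\EE(X,Y)|\le k\gamma(\cP)$. The inequality $\md(\cP)\le\|\EE\|_{(0)}$ is
immediate. For the last claim, note that $\Vol(X)+\kappa\le3\Vol(R_a)$ for
$X\subset R_a$.

(ii) We have $(\PP\A)(X,Y)=\f^T\A\1_Y$, where $\f=\PP^T\1_X$ equals
$\Vol(X\cap R_a)/\Vol(R_a)$ on $R_a$. Thus $0\le f_i\le1$ and
$\int_0^1\Vol\{i:f_i>t\}\,dt=\Vol(X)$. By concavity of the square root,
$J_\tau(\f)\le\sqrt{\Vol(X)+\tau}$. Now apply~(\ref{layers}). The proof for
$\A\Q$ is the same.
\end{pf}

We use Grothendieck's inequality with Krivine's bound $K_G<2$;
see~\cite{Krivine,AN}. For a real matrix $\A$ and vectors $\x_i,\y_j$ of length
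at most 1, it states that
\begin{equation}\label{groth}
 \Bigl|\sum_{i,j}a_{ij}\x_i^T\y_j\Bigr|
 \le 2\max_{\sigma_i,\sigma'_j=\pm1}\sum_{i,j}a_{ij}\sigma_i\sigma'_j
 \le 8\max_{X,Y}|\A(X,Y)| .
\end{equation}
Call a system of vectors $(\x_i)$ indexed by the rows \textit{$h$-flat} if
$$
 \sum_i d_i\|\x_i\|^2\le h\quad\text{and}\quad\max_i\|\x_i\|^2\le h/\kappa .
$$
For the columns, $d'_j$ replaces $d_i$.

\begin{lem}\label{flat}
Let $(\x_i)$ and $(\y_j)$ be $h$-flat, and let $0\le\tau\le\kappa$. Then, for
every $\A$ and every set $X$ of rows,
\begin{align}
 \Bigl|\sum_{i,j}a_{ij}\x_i^T\y_j\Bigr|&\le20\Lambda h\|\A\|_{(\tau)},
 \label{flat1}\\
 \sum_{i\in X}\Bigl\|\sum_j a_{ij}\y_j\Bigr\|
 &\le\sqrt{160\Lambda h}\;\|\A\|_{(\tau)}\sqrt{\Vol(X)+\tau}.\label{flat2}
\end{align}
\end{lem}

\begin{pf}
By scaling we may take $h=1$. Put $f_i=\|\x_i\|$ and $g_j=\|\y_j\|$. Replacing
coordinates by zero does not increase $J_\tau$. Hence~(\ref{groth}), applied to
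the matrix $(f_ia_{ij}g_j)$, and~(\ref{layers}) give, for any systems of
vectors,
\begin{equation}\label{gl}
 \Bigl|\sum_{i,j}a_{ij}\x_i^T\y_j\Bigr|\le8\|\A\|_{(\tau)}J_\tau(\f)J_\tau(\g).
\end{equation}
The function $\phi(t)=\Vol\{i:f_i>t\}+\kappa$ is at most 2. Flatness gives
$\max f_i\le\kappa^{-1/2}$ and $\int_0^{\kappa^{-1/2}}2t\phi(t)\,dt\le2$. We
split the integral $J_\tau(\f)$ at 1 and apply the Cauchy--Schwarz inequality
twice:
$$
 J_\tau(\f)\le\sqrt2+\Bigl(2\int_1^{\kappa^{-1/2}}\frac{dt}{2t}\Bigr)^{1/2}
 =\sqrt2+\sqrt{\tfrac12\ln(1/\kappa)}\le\sqrt{5\Lambda/2}.
$$
The same holds for $\g$, which proves~(\ref{flat1}). For~(\ref{flat2}),
use~(\ref{gl}) with $\x_i$ a unit vector in the direction of
$\sum_ja_{ij}\y_j$ when $i\in X$, and zero otherwise. Then $\f=\1_X$ and
$J_\tau(\f)\le\sqrt{\Vol(X)+\tau}$.
\end{pf}

Our next aim is to make the leading singular vectors flat. The closest earlier
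idea is due to Alon et al.~\cite{ACHKRS}, who use~(\ref{groth}) to show that,
for one cluster, small discrepancy implies eigenvalue separation after deleting
a set of small volume. Gu\'edon and Vershynin~\cite{GV} apply the same
inequality to random block models. Zhang~\cite{Zhang} proposed a heuristic that
learns a diagonal correction from localized eigenvectors, and Cohen et
al.~\cite{CLMMPS} reweight rows in order to cap leverage scores. We have to
treat rows and columns simultaneously, without knowing the clusters, and hence
without knowing the error matrix.

Let $\lambda>0$ be a threshold, and let $\mu_i\ge d_i$ and $\nu_j\ge d'_j$ be
weights, with diagonal matrices $\DD_\mu$ and $\DD_\nu$. The \textit{reweighted
correspondence matrix} has norm at most 1 and SVD
$$
 \M_{\mu\nu}=\DD_\mu^{-1/2}\CC\DD_\nu^{-1/2}=\V\Sig\U^T ,
$$
where $\Sig$ is $r\times r$. With $w(x)=\max\{0,(x-1)/(x+1)\}$, put
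$$
 \W=w(\Sig^2/\lambda^2),\quad h=\tr\W,\quad
 \X=\DD_\mu^{-1/2}\V\W^{1/2},\quad \Y=\DD_\nu^{-1/2}\U\W^{1/2}.
$$
Thus $h$ is a smoothed count of the singular values above $\lambda$. The rows
$\x_i^T$ of $\X$ and $\y_j^T$ of $\Y$ satisfy
\begin{equation}\label{mass}
 \sum_i\mu_i\|\x_i\|^2=\sum_j\nu_j\|\y_j\|^2=h .
\end{equation}

\begin{lem}\label{reweight}
For every $\lambda>0$, by computing ${\cal O}((n+m)^3\ln(2+1/\lambda))$ SVDs,
one finds weights $\mu_i\ge d_i$ and $\nu_j\ge d'_j$ such that all $\|\x_i\|^2$
and $\|\y_j\|^2$ are at most $2k/\kappa$, and
\begin{equation}\label{added}
 \sum_i(\mu_i-d_i)\le\kappa\Bigl(1+\frac{2h}k\Bigr),\qquad
 \sum_j(\nu_j-d'_j)\le\kappa\Bigl(1+\frac{2h}k\Bigr).
\end{equation}
\end{lem}

\begin{pf}
Put $T=k/\kappa$ and $\eta=1/(4(n+m))$. Start from $\mu_i=d_i+\kappa/n$ and
$\nu_j=d'_j+\kappa/m$. As long as possible, make one of the following moves, or
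its analogue for a column, and recompute the SVD.
\begin{itemize}
\item If $\|\x_i\|^2>2T$, multiply $\mu_i$ by $e^{\eta}$.
\item If $\|\x_i\|^2<T/2$ and $\mu_i$ exceeds its initial value, multiply
$\mu_i$ by $e^{-\eta}$.
\end{itemize}
No weight ever falls below its initial value, so $T\mu_i$ and $T\nu_j$ are
always at least $4\eta$. When no move is possible, the lengths are as required.
Moreover, by~(\ref{mass}), the row weights that exceed their initial values
then sum to at most $2h/T$, and similarly for the columns. This
gives~(\ref{added}).

To count the moves, let $\psi(x)=\int_0^xw(y)\,dy/y$. This function is
continuously differentiable, and $0\le\psi(x)\le\ln(1+x)$. Put
$$
 \HH=\lambda^{-2}\M_{\mu\nu}\M_{\mu\nu}^T,\qquad
 \Phi=\tr\psi(\HH)+T\sum_i\mu_i+T\sum_j\nu_j .
$$
The first term of $\Phi$ depends only on the nonzero singular values, so by
symmetry it suffices to consider a row move. Replace $\mu_i$ by
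$\mu_ie^\theta$, and let $\e$ be the $i$th coordinate vector. Differentiation
with respect to $\theta$ gives $\HH'=-\frac12(\e\e^T\HH+\HH\e\e^T)$, and hence
$$
 \frac{d}{d\theta}\tr\psi(\HH)=\tr(\psi'(\HH)\HH')=-\ell(\theta),
 \qquad\text{where }\ \ell(\theta)=\e^Tw(\HH)\e .
$$
Note that $\ell(0)=\mu_i\|\x_i\|^2$.

The function $\ell$ is 1-Lipschitz. Indeed, $\K=(\I+\HH)^{-1}$ satisfies
$$
 \K'=-\K\HH'\K=\tfrac12\bigl(\K\e\e^T(\I-\K)+(\I-\K)\e\e^T\K\bigr).
$$
As $\K^2+(\I-\K)^2\preceq\I$, we have
$\|\K'\|_F\le\|\K\e\|\,\|(\I-\K)\e\|\le1/2$. The matrix $w(\HH)$ is the
positive part of $\I-2\K$. Taking the positive part is the nearest point
projection onto the convex cone of positive semidefinite matrices, so it does
not increase Frobenius distances. The Lipschitz property follows.

We have $e^\eta-1\le3\eta/2$ and $1-e^{-\eta}\ge3\eta/4$. Therefore the two
moves change $\Phi$ by at most
$$
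 -2\eta T\mu_i+\frac{\eta^2}2+\frac32\eta T\mu_i
 \qquad\text{and}\qquad
 \frac12\eta T\mu_i+\frac{\eta^2}2-\frac34\eta T\mu_i ,
$$
respectively. Since $T\mu_i\ge4\eta$, both are at most $-\eta^2/2$. The total
decrease of $\Phi$ cannot exceed the initial value of $\tr\psi(\HH)$, which is
at most $n\ln(1+\lambda^{-2})$. So there are at most
$32n(n+m)^2\ln(1+\lambda^{-2})$ moves.
\end{pf}

In what follows, the weights belonging to $\lambda$ are those of
Lemma~\ref{reweight}. The mere existence of a good biclustering forces $h$, and
with it the added weight, to be small.

\begin{lem}\label{count}
If $\EE$ is the error matrix of a $k$-biclustering and
$\lambda\ge40\Lambda\|\EE\|_{(\kappa)}$, then $h\le2k$.
\end{lem}

\begin{pf}
Suppose that $h>2k$. Let $\PI$ be the orthogonal projection onto the kernel of
$\X^T\B\Y$, where $\B=\CC-\EE$. Then $\I-\PI$ has rank at most $k$. Further,
$\X^T\CC\Y=\W\Sig\succeq\lambda\W$ and $\W\preceq\I$. Hence
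$$
 \sum_{i,j}E_{ij}\x_i^T\PI\y_j=\tr(\X^T\EE\Y\PI)=\tr(\W\Sig\PI)
 \ge\lambda(h-k)>\frac{\lambda h}2 .
$$
By~(\ref{mass}) and Lemma~\ref{reweight}, the systems $(\x_i)$ and $(\PI\y_j)$
are $h$-flat. So~(\ref{flat1}) bounds the left side by
$20\Lambda h\|\EE\|_{(\kappa)}\le\lambda h/2$, a contradiction.
\end{pf}

\section{Nearly optimal row-column cluster pairs}\label{reg}

Fix $\lambda$ and its weights. As in the transition formula of correspondence
analysis, represent row $i$ by the barycenter
$$
 \z_i=\frac1{d_i}\sum_jc_{ij}\y_j .
$$
The discrepancy controls sums of distances between these points rather than
sums of squares. For this reason we replace $k$-means by a greedy choice of
balls, adapted from the facility location rule of Mettu and Plaxton~\cite{MP}.

Let $O_i(t)=\{i':\|\z_{i'}-\z_i\|\le t\}$, and let $t_i$ be the least $t>0$ for
which
\begin{equation}\label{radius}
 \Vol(O_i(t))\ge\max\{\kappa/2,\ k\lambda^2/t^2\}.
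\end{equation}
Go through the rows in non-decreasing order of $t_i$. Declare $i$ a
\textit{center} if $\|\z_i-\z_{i'}\|>4t_i$ for every earlier center $i'$.
Finally, form clusters by assigning each row $i$ to a nearest center, whose
representative we denote by $\hat\z_i$. By construction,
\begin{equation}\label{greedy}
 \|\z_i-\hat\z_i\|\le4t_i \ \text{ for every row } i,
\end{equation}
and distinct centers $i,i'$ satisfy $\|\z_i-\z_{i'}\|>4\max\{t_i,t_{i'}\}$. In
particular, the cluster of a center $i$ contains $O_i(t_i)$, so its volume is
at least $\kappa/2$.

Cluster the columns in the same way, using the points
$\frac1{d'_j}\sum_ic_{ij}\x_i$. Denote the averaging and error matrices of the
resulting biclustering by $\hat\PP,\hat\Q,\hat\EE$. We call $\lambda$
\textit{accepted} if $h\le2k$ and there are at most $k$ row centers and at most
$k$ column centers.

\begin{lem}\label{key}
Let $\cP$ be any $\kappa$-balanced $k$-biclustering, with matrices
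$\PP,\Q,\EE$.

(i) Every positive $\lambda\ge64\Lambda\|\EE\|_{(\kappa)}$ is accepted.

(ii) If $\lambda$ is accepted and $0\le\tau\le\kappa$, then
$$
 \|\hat\EE\|_{(\tau)}\le150k\bigl(\lambda+64\Lambda\|\EE\|_{(\tau)}\bigr).
$$
\end{lem}

\begin{pf}
In both parts $h\le2k$; in (i) this follows from Lemma~\ref{count}. Hence
$(\y_j)$ is $2k$-flat. Let $R_a$ be the row clusters of $\cP$, let
$p_a=\Vol(R_a)$, and let $a(i)$ be the index of the cluster containing $i$. Put
$$
 \bar\z_a=\frac1{p_a}\sum_{i\in R_a}d_i\z_i,\qquad
 \delta_i=\|\z_i-\bar\z_{a(i)}\| .
$$
Row $i$ of $(\CC-\PP\CC)\Y$ is $d_i(\z_i-\bar\z_{a(i)})^T$. Moreover,
$\CC-\PP\CC=\EE-\PP\EE$ has $(\tau)$-norm at most $2\|\EE\|_{(\tau)}$, by
Lemma~\ref{norms}. Thus~(\ref{flat2}) gives, for all $X$ and all
$\tau\le\kappa$,
\begin{equation}\label{tail}
 \sum_{i\in X}d_i\delta_i\le\beta_\tau\sqrt{\Vol(X)+\tau},
 \qquad \beta_\tau=36\sqrt{k\Lambda}\,\|\EE\|_{(\tau)} .
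\end{equation}

(i) The assumption implies $\sqrt3\beta_\kappa\le\sqrt k\lambda$. Let $i$ be a
center and $O=O_i(t_i)$. Since $\Vol(O)+\kappa\le3\Vol(O)$, it follows
from~(\ref{tail}) and~(\ref{radius}) that some $i'\in O$ has
$$
 \delta_{i'}\le\frac{\sqrt3\beta_\kappa}{\sqrt{\Vol(O)}}
 \le\frac{\sqrt k\lambda}{\sqrt{\Vol(O)}}\le t_i .
$$
So one of the points $\bar\z_a$ lies within $2t_i$ of $\z_i$. By the separation
of the centers, no $\bar\z_a$ can serve two of them. Hence there are at most
$k$ row centers. The argument for the columns is the same.

(ii) We first compare the centers with the points $\bar\z_a$. Write
$\beta=\beta_\tau$. As $\tau\le\kappa\le p_a$, the weighted mean of $\delta_i$
over $R_a$ is at most $\sqrt2\beta/\sqrt{p_a}$, by~(\ref{tail}). By Markov's
inequality, the rows $i'\in R_a$ with $\delta_{i'}\le3\beta/\sqrt{p_a}$ have
volume at least $p_a/2$. For $i\in R_a$ and
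$t=\delta_i+3(\beta+\sqrt k\lambda)/\sqrt{p_a}$, the ball $O_i(t)$ contains all
of them, so~(\ref{radius}) holds and $t_i\le t$. By~(\ref{greedy}),
$$
 \|\bar\z_{a(i)}-\hat\z_i\|\le5\delta_i
 +\frac{12(\beta+\sqrt k\lambda)}{\sqrt{p_{a(i)}}} .
$$
Inequality~(\ref{cs}) implies
$\sum_{i\in X}d_i/\sqrt{p_{a(i)}}\le\sqrt{k\Vol(X)}$. Together
with~(\ref{tail}), this gives
\begin{equation}\label{centers}
 \sum_{i\in X}d_i\|\bar\z_{a(i)}-\hat\z_i\|
 \le(17\sqrt k\beta+12k\lambda)\sqrt{\Vol(X)+\tau}
\end{equation}
for every set $X$ of rows.

Now we pass from the representatives back to the table. Put
$\LL=\CC\Y\Y^T\DD_\nu$. Then
\begin{equation}\label{rest}
 \|\DD_\mu^{-1/2}(\CC-\LL)\DD_\nu^{-1/2}\|=\|\V\Sig(\I-\W)\U^T\|\le\lambda ,
\end{equation}
because $s(1-w(s^2/\lambda^2))$ equals $s$ for $s\le\lambda$, and equals
$2s\lambda^2/(s^2+\lambda^2)\le\lambda$ otherwise. Row $i$ of $\LL$ is
$d_i\z_i^T\Y^T\DD_\nu$, and row $i$ of $\PP\LL$ is
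$d_i\bar\z_{a(i)}^T\Y^T\DD_\nu$. Let $\hat\LL$ have rows
$d_i\hat\z_i^T\Y^T\DD_\nu$. Then $\hat\PP\hat\LL=\hat\LL$, and
\begin{equation}\label{split}
 \CC-\hat\LL\Q=\EE+\PP(\CC-\LL)\Q+(\PP\LL-\hat\LL)\Q .
\end{equation}

Fix $X$ and $Y$, and put $\f=\PP^T\1_X$ and $\g=\Q\1_Y$. The weight of a small
set may be much larger than its volume, but this cannot happen to a cluster of
$\cP$: by~(\ref{added}), $\sum_{i\in R_a}\mu_i\le p_a+5\kappa\le6p_a$. The
vector $\f$ is constant on each $R_a$, with $0\le f_i\le1$ and
$\sum_id_if_i=\Vol(X)$. From this and the analogous facts for the columns,
$$
 \|\DD_\mu^{1/2}\f\|^2\le6\Vol(X),\qquad
 \|\Y^T\DD_\nu\g\|^2\le\|\DD_\nu^{1/2}\g\|^2\le6\Vol(Y).
$$
By~(\ref{rest}) and~(\ref{centers}), the sums over $X\times Y$ of the last two
terms of~(\ref{split}) satisfy
$$
\aligned
 |\f^T(\CC-\LL)\g|&\le6\lambda\sqrt{\Vol(X)\Vol(Y)},\\
 \Bigl|\sum_{i\in X}d_i(\bar\z_{a(i)}-\hat\z_i)^T\Y^T\DD_\nu\g\Bigr|
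 &\le(17\sqrt k\beta+12k\lambda)\sqrt{6(\Vol(X)+\tau)\Vol(Y)}.
\endaligned
$$
Substituting the value of $\beta$, we obtain
$\|\CC-\hat\LL\Q\|_{(\tau)}\le36k\lambda+1501k\Lambda\|\EE\|_{(\tau)}$. Since
$\CC-\hat\PP\CC=(\I-\hat\PP)(\CC-\hat\LL\Q)$, Lemma~\ref{norms}(ii) yields
\begin{equation}\label{oneside}
 \|\CC-\hat\PP\CC\|_{(\tau)}\le75k\bigl(\lambda+64\Lambda\|\EE\|_{(\tau)}\bigr).
\end{equation}
Exchanging rows and columns gives the same bound for $\CC-\CC\hat\Q$. It
remains to apply Lemma~\ref{norms}(ii) to
$\hat\EE=(\CC-\hat\PP\CC)+\hat\PP(\CC-\CC\hat\Q)$.
\end{pf}

We can now state the main theorem. Running times refer to real arithmetic, with
an SVD counted as one operation. A \textit{table of $N$ observations} is one
whose entries are integer multiples of $1/N$.

\begin{thm}\label{main}
There is an absolute constant $c_0$ with the following property. For every
contingency table $\CC$, every $k$, and every $0<\kappa\le1$, the above
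construction, with $\lambda$ chosen by successive halving, returns a
$\kappa/2$-balanced $k$-biclustering $\hat\cP$ such that
\begin{equation}\label{res}
 \md(\hat\cP)\le c_0k^2\ln\frac e\kappa\cdot\md(\cP)
 \quad\text{and}\quad
 \gamma(\hat\cP)\le\frac{3c_0k^2}{\kappa}\ln\frac e\kappa\cdot\gamma(\cP)
\end{equation}
for every $\kappa$-balanced $k$-biclustering $\cP$. More generally, their error
matrices satisfy
\begin{equation}\label{resnorm}
 \|\hat\EE\|_{(\tau)}\le c_0k\ln\frac e\kappa\cdot\|\EE\|_{(\tau)}
 \qquad\text{for all }0\le\tau\le\kappa .
\end{equation}
For a table of $N$ observations, the running time is bounded by a fixed
polynomial in $n$, $m$, $k$, $\ln N$, and $\ln(1/\kappa)$.
\end{thm}

\begin{pf}
There are finitely many biclusterings, so we can choose $0<\omega\le1$ such
that every nonzero error matrix has $(1)$-norm at least $\omega$. Its
$(\tau)$-norms are then all at least $\omega$. For a table of $N$ observations,
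each entry of an error matrix is a fraction with denominator at most $N^3$, so
$\omega=1/(2N^3)$ will do.

The value $\lambda=64\Lambda$ is accepted, by Lemmas~\ref{norms}(i)
and~\ref{key}(i) applied to the one-cluster biclustering. Starting from it,
replace $\lambda$ by $\lambda/2$ as long as $\lambda\ge\omega/(150k)$ and
$\lambda/2$ is accepted. Let $\hat\cP$ belong to the final value of $\lambda$,
which is accepted. Only ${\cal O}(\ln(2k\Lambda/\omega))$ values are tried, all
at least $\omega/(300k)$. The running time therefore follows from
Lemma~\ref{reweight}.

Let $\cP$ be $\kappa$-balanced and $\tau\le\kappa$. If the search stopped
because $\lambda/2$ was not accepted, then Lemma~\ref{key}(i) gives
$$
 \lambda<128\Lambda\|\EE\|_{(\kappa)}\le128\Lambda\|\EE\|_{(\tau)} .
$$
The same holds if $\lambda<\omega/(150k)$ and $\EE\ne\mathbf0$. In these cases
Lemma~\ref{key}(ii) gives~(\ref{resnorm}) with $c_0=150\cdot192$. If
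$\lambda<\omega/(150k)$ and $\EE=\mathbf0$, that lemma gives
$\|\hat\EE\|_{(\tau)}<\omega$, so $\hat\EE=\mathbf0$ too. Finally,
(\ref{res}) follows from Lemma~\ref{norms}(i) by taking $\tau=0$ and
$\tau=\kappa$.
\end{pf}

For the multiway discrepancy, it is not even necessary to prescribe $\kappa$.
The selection rule in the next proof is the minimum distance method of
Yatracos~\cite{Yat}.

\begin{cor}\label{free}
Given $k$ and a table of $N$ observations, one can find, in time $4^{k^2}$
times a polynomial in $n$, $m$, and $\ln N$, a $k$-biclustering $\hat\cP$ such
that
$$
 \md(\hat\cP)\le6c_0k^2\ln\frac e{\kappa(\cP)}\cdot\md(\cP)
$$
for every $k$-biclustering $\cP$, where $\kappa(\cP)$ is its smallest cluster
volume.
\end{cor}

\begin{pf}
Apply Theorem~\ref{main} with $\kappa=2^{-l}$ for
$0\le l\le\lceil\log_2N\rceil$, and let $\EE_l$ be the error matrices of these
candidates. Let $\cal F$ consist of the pairs of nonempty sets $X,Y$ that are
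unions of clusters of the common refinement of some two candidates. Any two
candidates contribute at most $4^{k^2}$ pairs. Define $\|\cdot\|_{\cal F}$ like
$\|\cdot\|_{(0)}$, with the maximum restricted to $\cal F$, and return the
candidate $l$ that minimizes $\|\EE_l\|_{\cal F}$.

For any $l'$, the matrix $\A=\EE_l-\EE_{l'}$ satisfies $\A=\PP\A\Q$, where
$\PP$ and $\Q$ belong to the common refinement of the two candidates. The level
sets of $\PP^T\1_X$ and $\Q\1_Y$ are unions of its clusters. So the proof of
Lemma~\ref{norms}(ii) shows that $\|\A\|_{(0)}=\|\A\|_{\cal F}$. Consequently,
$$
 \|\EE_l\|_{(0)}\le\|\EE_{l'}\|_{(0)}+\|\EE_l\|_{\cal F}+\|\EE_{l'}\|_{\cal F}
 \le3\|\EE_{l'}\|_{(0)} .
$$
Choose $l'$ with $\kappa(\cP)/2<2^{-l'}\le\kappa(\cP)$, and
use~(\ref{resnorm}) and Lemma~\ref{norms}(i).
\end{pf}

\section{Discussion, examples, and extension to graphs}\label{disc}

Under the hypotheses of~\cite{Bolla14}, the biclustering $\cP_{sp}$ is
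$\kappa$-balanced for a constant $\kappa\le1/k$. It is then one of the
competitors in Theorem~\ref{main}. So $\hat\cP$ satisfies~(\ref{old}), and also
the bound for $\md$ in Theorem~\ref{explicit}(i), up to a factor depending on
$k$ and $\kappa$.

In that setting we may also insist on exactly $k$ clusters on each side. All
margins are eventually at most $1/(4k)$. While there are fewer than $k$
clusters, the largest one can therefore be cut into two parts of volume at
least $1/(4k)$. The refinement is $\kappa/4$-balanced. If $\PP',\Q'$ are its
averaging matrices, its error matrix is $\hat\EE-\PP'\hat\EE\Q'$. By
Lemma~\ref{norms}(ii) every norm is at most doubled, and only the absolute
constants in~(\ref{res}) change.

Our first example shows that the gain is unbounded even under the hypotheses
of~\cite{Bolla14}. It uses a slowly decreasing vector, as do Bollob\'as and
Nikiforov~\cite{BN}. Let $k=2$ and $n=m=4n_0$ with $n_0\ge2$. Index the rows
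and columns by triples $(t,\sigma,\xi)$, where $1\le t\le n_0$ and
$\sigma,\xi=\pm1$. Let $\f$ and $\g$ have coordinates $\xi$ and
$\sigma(\sqrt t-\sqrt{t-1})$, and put
$$
 \CC=\frac1{n^2}\Bigl(\1\1^T+\frac12\g\g^T+\theta\f\f^T\Bigr),\qquad
 \theta=\frac{\ln n_0}{4n}.
$$
The entries are positive and all margins equal $1/n$. The vectors $\1,\g,\f$
are orthogonal and $\|\g\|^2>\ln n_0$, so $s_2=\|\g\|^2/(2n)>s_3=\theta$.
Summing the largest coordinates shows that $|\g^T\1_X|\le\sqrt{2|X|}$ for every
$X$. For a split into $X$ and its complement, with $|X|\le n/2$, the
between-cluster variance of the representatives $\rr_i$ is therefore
$$
 \frac{n(\g^T\1_X)^2}{\|\g\|^2|X|(n-|X|)}\le\frac4{\|\g\|^2},
$$
with equality exactly for the split according to $\sigma$. Hence this balanced
split is $\cP_{sp}$, and $S_{row}^2=S_{col}^2=1-4/\|\g\|^2\to1$. For
$X=Y=\{\sigma=\xi=1\}$ its error is $\EE(X,Y)=\theta/16$, so
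$\gamma(\cP_{sp})\ge\ln n_0/(32n)$. The split according to $\xi$, on the other
hand, has error matrix $\g\g^T/(2n^2)$ and multiway discrepancy at most $1/n$.
Thus the bound~(\ref{old}) is of order 1, the spectral clusters have
discrepancy $\Omega(\ln n/n)$, and Theorem~\ref{main} with $\kappa=1/2$ gives
$\gamma(\hat\cP)\le\md(\hat\cP)={\cal O}(1/n)$.

If the spectral clusters are not balanced, the difference can be much larger.
Take the table $n^{-2}(\1\1^T+\frac12\f\f^T)$, add one row and one column that
meet only each other, with entry $1/n$, and rescale to total 1. The singular
values are $1,1,1/2$. For $k=2$ the spectral biclustering isolates the new row
and column, and the sets $X=Y=\{\xi=1\}$ show that $\gamma(\cP_{sp})\ge1/8$.
The split according to $\xi$, with the new row and column placed in either
cluster, has $\gamma={\cal O}(1/n)$. By Theorem~\ref{main} with $\kappa=1/3$,
so has $\hat\cP$, although $s_3=1/2$.

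We have not optimized the constant $c_0$, and we do not claim that the factors
in~(\ref{res}) have the best dependence on $k$ and $\kappa$. In particular, we
do not know whether a polynomial time method can avoid the logarithm in
Corollary~\ref{free}.

Finally, let $\CC$ be the edge-weight matrix of a directed graph with positive
in- and out-degrees. Theorems~\ref{explicit} and~\ref{main} apply as they
stand. The row and column clusters become out- and in-clusters of the vertices,
and the flows between the clusters of $\hat\cP$ are nearly as regular as those
of any $\kappa$-balanced choice. For an undirected graph one wants a single
partition of the vertices, and the row clusters of $\hat\cP$ can be used on
both sides. Indeed, $\CC$ is then symmetric, so $\CC-\CC\hat\PP^T$ is the
transpose of $\CC-\hat\PP\CC$ and also satisfies~(\ref{oneside}). Hence
Lemma~\ref{key}(ii) and Theorem~\ref{main} hold for this partition with the
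same constants.

\end{document}
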